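\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Structure learning of birth--death networks with feedback and hidden
genes from stationary counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson conditional models with unrestricted interactions need not have a joint
distribution, but they have a natural dynamic reading: each gene is transcribed
at a rate set by the other genes, and its molecules decay independently. We study
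structure learning from independent draws of the stationary law of such a network,
with rates bounded above and away from zero. Suppose that the rates of the observed
genes saturate at large counts and that their observed regulators are
rate-limiting. This holds for products of Hill functions with basal activity and
for log-linear models with capped regressors. We prove that the direct regulations
among the observed genes, with their directions, are then determined by the
bivariate marginals alone, in the presence of arbitrary feedback, any number of
hidden genes and unknown decay rates. With the in-degree and the other model
constants fixed, $O(\log p)$ cells suffice for $p$ observed genes. For capped
regressors the factor multiplying $\log p$ is $\exp(c^{-1+o(1)})$ as the weakest
effect $c$ tends to zero, and this is minimax optimal up to the $o(1)$. Finally, if
all genes are observed, decay rates are known, no gene regulates itself and no cycle
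consists only of inhibitions, the stationary law determines the transcription rates
as functions, with no parametric assumption.
\end{abstract}

\noindent\textbf{Keywords:} Count data, Structure learning, Feedback, Latent
variables, Identifiability.

\section{Introduction}

Single-cell sequencing returns one vector of counts per cell and destroys the cell
in the process. From such snapshots one would like to learn which genes regulate
which, although regulation is full of feedback and many regulators are never
measured.

A common approach specifies a Poisson regression for each gene given the others
\citep{allen,yang,hadiji}. Log-linear specifications of this kind define a joint
distribution only when interactions are symmetric and non-positive \citep{besag}.
\citet{nguyen} combine such regressions with the PC algorithm. They develop their
theory for truncated Poisson models, and leave open whether their method, PC-LPGM,
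is consistent when the conditionals are Poisson and the interactions are
unrestricted. Behind this question lies a more basic one. When the local models
admit no joint distribution, is the network determined by the data at all?

In this paper we answer that question for a standard stochastic model of gene
expression. Each Poisson regression is read as a mechanism: molecules of a gene are
produced at a rate that depends on the current counts, and decay independently. With
bounded rates there is always a stationary law, and it is the law of the data. In
this model PC-LPGM can fail already with two genes (Remark~\ref{rem:pc}). The
network can nevertheless be learned, and without conditioning on any third gene.

Our main result, Theorem~\ref{thm:id}, concerns rates that are bounded above and
away from zero. It requires that the rates of observed genes saturate, and that each
observed regulator can limit the maximal rate of its target. Then the joint law of
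two observed genes determines whether one \emph{directly} regulates the other. The
rest of the network may contain any number of cycles and hidden genes, and no
faithfulness condition is needed. A pairwise algorithm recovers the graph from
$O(\log p)$ cells when the model constants are fixed (Theorem~\ref{thm:cons}). For
capped regressors its cost is exponential in the inverse of the weakest effect, up
to logarithmic factors, and no method avoids this cost (Theorem~\ref{thm:low}).
Theorem~\ref{thm:rates} shows that a fully observed snapshot determines the rate
functions themselves, if decay rates are known, autoregulation is absent and no
cycle consists only of inhibitions.

Identifiability results for directed count models mostly concern acyclic graphs
\citep{park,gao,song}. Linear non-Gaussian models with both cycles and latent
variables are identified up to an equivalence class \citep{dai}. For stationary
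diffusions, rotations that preserve the density are a known obstruction
\citep{weinreb}, and \citet{schwankA,schwankB} give conditions under which the drift
is determined in spite of it. Two earlier ideas are close to ours.
\citet{hilfinger} and \citet{wittenstein} exploit balance equations that remain
valid when most of a network is unspecified, the latter to estimate how a rate
depends on a known regulator. \citet{gnecco} use tail asymmetry to find ancestors in
acyclic linear models with heavy tails. Here tails are light, and they single out
parents. Following generating functions along characteristics is also a classical
device for gene expression models \citep{shahrezaei}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithm.
Section~\ref{sec:stat} contains the statistical guarantees, Section~\ref{sec:low}
the lower bound, and Section~\ref{sec:rates} the recovery of the rates.
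Section~\ref{sec:end} concludes. Intermediate results are proved in the Appendix.

\section{A short review of birth--death networks}\label{sec:model}

Let $V$ be a finite set of genes and $\N=\{0,1,\dots\}$. A \emph{network} is the
continuous-time Markov chain on $\N^V$ with generator
\[
\LL f(x)=\sum_{u\in V}\Big[\lambda_u(x)\{f(x+e_u)-f(x)\}
 +\gamma_u x_u\{f(x-e_u)-f(x)\}\Big].
\]
Here $\lambda_u$ is the transcription rate, $\gamma_u$ the decay rate and $e_u$ a
unit vector. We write $t\to s$, and call $t$ a \emph{parent} of $s$, if $t\ne s$ and
$\lambda_s$ depends on $x_t$. Dependence of $\lambda_s$ on $x_s$ is
\emph{autoregulation}.

Without autoregulation, if all other counts are frozen, $X_s$ settles to a Poisson
law with mean $\lambda_s(x)/\gamma_s$. If this mean is
$\exp\{\theta_s+\sum_t\theta_{st}x_t\}$ with $\theta_{st}=\theta_{ts}$, detailed
balance holds for the weights of the Poisson graphical model, which are summable
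only when all $\theta_{st}\le0$. We drop symmetry and sign restrictions, and suppose
throughout that, for some $B\ge2$,
\begin{equation}\label{eq:B}
B^{-1}\le\lambda_u(x)\le B,\qquad B^{-1}\le\gamma_u\le B
\qquad\text{for all }u\in V,\ x\in\N^V .
\end{equation}

The chain can then be built from independent Poisson processes of \emph{proposals},
one of rate $B$ for each gene. A proposal for $u$ carries a uniform mark in $[0,1]$
and an exponential lifetime of rate $\gamma_u$. It becomes a molecule if its mark is
at most $\lambda_u/B$. Accepting all proposals gives independent immigration--death
processes that dominate the chain. Hence there is a unique stationary law, and a
vector $X$ with this law is dominated coordinatewise by independent Poisson
variables of mean $B^2$. In particular $\E\,\LL f(X)=0$ for every $f$ of at most
exponential growth.

Write $|z|$ for the sum of the entries of $z$. For $S\subseteq V$ and $z_u\ge1$,
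the choice $f=\one\{x_S=z\}$ gives
$\PP(X_S=z-e_u)\le B^2(|S|+|z|)\,\PP(X_S=z)$. Together with domination, this yields
\begin{equation}\label{eq:cell}
\PP(X_S=z)\ge e^{-B^2|S|}\{B^2(|S|+|z|)\}^{-|z|}.
\end{equation}

Only a set $O\subseteq V$ of $p\ge2$ genes is observed, and the data are $n$
independent copies of $X_O$. The target is the directed graph $G$ of all edges
$t\to s$ with $s,t\in O$. Regulation through a hidden intermediate is not an edge
of $G$.

\begin{remark}\label{rem:pc}
Take two genes with unit decay rates, $\lambda_1=\exp\{a(x_2\wedge1)\}$ and
$\lambda_2=\exp\{-(1-a)(x_1\wedge1)\}$. Stationarity gives
$2\operatorname{Cov}(X_1,X_2)=\operatorname{Cov}(\lambda_1,X_2)
+\operatorname{Cov}(\lambda_2,X_1)$. This is negative at $a=0$ and positive at
$a=1$. It is continuous in $a$, by domination and uniqueness of the stationary law,
so it vanishes at some $a\in(0,1)$. There, both Poisson regressions with an
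intercept have population slope zero, and their Wald statistics are bounded in
probability. With significance levels tending to zero, PC-LPGM therefore returns the
empty graph with probability tending to one, although each gene regulates the other.
\end{remark}

\section{The TILT algorithm}\label{sec:alg}

Fix distinct genes $s,t$. We tilt the law of $X$ towards large values of $X_s$ and
examine $X_t$. For $y>0$ and $j\in\N$, put
\[
\Phi_j(y)=\E\big[(1+y)^{X_s}\one\{X_t=j\}\big],\qquad
D_j(y)=\frac{\Phi_{j-1}(y)+(j+1)\Phi_{j+1}(y)}{y\,\Phi_j(y)},
\]
with $\Phi_{-1}=0$, and let $\Phi=\sum_j\Phi_j$. These quantities depend only on the
law of $(X_s,X_t)$.

For any set of states $H$ whose definition does not involve $x_s$, stationarity
gives
\begin{equation}\label{eq:H}
\gamma_s y\,\frac{d}{dy}\E\big[(1+y)^{X_s}\one_H\big]
=\E\big[(1+y)^{X_s}(y\lambda_s\one_H+\LL\one_H)\big].
\end{equation}
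Let $\PP_{y,j}$ have density $(1+y)^{X_s}\one\{X_t=j\}/\Phi_j(y)$ with respect to
$\PP$. Let $\bar\lambda_j(y)$ and $\beta_j(y)$ be the means of $\lambda_s$ and
$\lambda_t$ under this law. With $H=\{x_t=j\}$, Equation~\eqref{eq:H} becomes
\begin{equation}\label{eq:bal}
\gamma_s(\log\Phi_j)'-\bar\lambda_j+\frac{j\gamma_t+\beta_j}{y}
=\frac{\beta_{j-1}\Phi_{j-1}+\gamma_t(j+1)\Phi_{j+1}}{y\,\Phi_j}
\in\big[D_j/B,\;BD_j\big].
\end{equation}

We shall see that $\gamma_s(\log\Phi_j)'$ tends to the maximal rate of $s$. So $D_j$
measures how far below its maximum $s$ is transcribed when $X_t=j$. A regulator held
at an unfavourable level forces such a shortfall. A gene acting through
intermediates does not, because under the tilt the intermediates stay in their most
favourable states.

\begin{algo}[TILT]
The input is the sample $x^{(1)},\dots,x^{(n)}$, a tilt $Y$, integers $J,m$ and a
threshold $\kappa$. For each ordered pair $(s,t)$ of distinct observed genes:
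\begin{enumerate}
\item For $j\le J+1$, form the polynomial
$\hat\Phi_j(y)=n^{-1}\sum_i(1+y)^{x_s^{(i)}}\one\{x_s^{(i)}\le m,\ x_t^{(i)}=j\}$.
\item For $j\le J$, compute $\hat D_j$ from these polynomials, with $\hat D_j=0$ if
$\hat\Phi_j\equiv0$.
\item Put $t\to s$ in $\hat G$ if
$\max_{j\le J}Y^{-1}\int_Y^{2Y}\hat D_j(y)\,dy>\kappa$.
\end{enumerate}
\end{algo}

The cost is that of tabulating all pairs, $O(np^2)$, and of $J+1$ one-dimensional
integrals per pair. There is no search over conditioning sets.

\section{Statistical guarantees}\label{sec:stat}

\subsection{Assumptions}

Hidden genes are subject to \eqref{eq:B} only. On observed genes we make two further
assumptions, in which $x\wedge R$ is the coordinatewise minimum.

\begin{assumption}[saturation]\label{as:sat}
Each $s\in O$ has at most $d$ parents in $V$, and
$|\lambda_s(x)-\lambda_s(x\wedge R)|\le\omega(R)$ for all $x$ and all integers
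$R\ge1$, where $\omega(R)\to0$.
\end{assumption}

We say that the regressors are \emph{capped at $R_0$} if $\omega(R_0)=0$. Under
Assumption~\ref{as:sat}, $\lambda_s$ extends continuously to the compact space
$(\N\cup\{\infty\})^V$. Let $\lambda_s^\infty(x)$ be its value when $x_s$ is replaced
by $\infty$, and let $\Lambda_s=\max\lambda_s^\infty$. Without autoregulation,
$\lambda_s^\infty=\lambda_s$.

\begin{assumption}[rate-limiting regulators]\label{as:lim}
There are $c\in(0,1]$ and $J\in\N$ such that, for each edge $t\to s$ of $G$, some
$j\le J$ satisfies $\lambda_s^\infty(x)\le\Lambda_s-c$ whenever $x_t=j$.
\end{assumption}

Call a rate \emph{multiplicative} if
\begin{equation}\label{eq:mult}
\lambda_s(x)=\mu_s\prod_{u\in V}h_{su}(x_u),\qquad h_{su}(0)=1,
\end{equation}
where each $h_{su}$ is positive and has a positive finite limit. Every network whose
observed genes have multiplicative rates satisfies both assumptions for some
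constants, since a non-constant factor is somewhere below its supremum. This covers
products of Hill functions with basal activity. It also covers
$\exp\{\theta_s+\sum_u\theta_{su}(x_u\wedge R_0)\}$ for an arbitrary real matrix
$(\theta_{su})$. Assumption~\ref{as:lim} involves only the mechanism of $s$, and does
not prevent other paths from offsetting the effect of $t$.

We write $\mathcal C=\mathcal C(B,d,\omega,J,c)$ for the class of networks, of any
size, that satisfy \eqref{eq:B} and both assumptions.

\subsection{Behaviour of the local statistics}

Fix $s\in O$, its set of parents $A$, and an accuracy $0<\eta\le1/(2B)$. The three
results below use only \eqref{eq:B} and Assumption~\ref{as:sat}, and are proved in
the Appendix. The first isolates the favourable states of the parents.

\begin{lemma}\label{lem:gap}
There are $g\in(0,\eta]$ and $R\ge1$, depending only on $(\eta,B,d,\omega)$, with
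$2\omega(R)\le g$ and the following property. For some
$\ell\in[\Lambda_s-\eta,\Lambda_s]$ and some non-empty set of states $H_0$
determined by $x_A\wedge R$,
\[
\lambda_s\ge\ell\ \text{ on }H_0\cap\{x_s\ge R\},\qquad
\lambda_s\le\ell-g\ \text{ on }H_0^c\cap\{x_s\ge R\}.
\]
For regressors capped at $R_0$, one can take $R=R_0$ and $g=\eta/\{6(R_0+1)^d\}$.
\end{lemma}

Put $y_0=C_0\,g^{-1}\log(2/g)$, where $C_0$ is a sufficiently large constant
depending only on $(B,d,R,J)$.

\begin{proposition}\label{pr:growth}
For all $t\ne s$, $j\le J$ and $y\ge y_0$,
\[
\big|\gamma_s y^{-1}\log\Phi_j(y)-\Lambda_s\big|\le2\eta,\qquad
\PP_{y,j}(X_s<R)\le\eta/B .
\]
The first bound also holds for $\Phi$.
\end{proposition}

The next result is the central step. The event $X_t=j$ may be extremely unlikely
under the tilt, for instance when $t$ activates an activator of $s$. Conditioning on
it still leaves the parents of $s$ in favourable states.

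\begin{proposition}\label{pr:non}
If $t\ne s$ is not a parent of $s$, then $\bar\lambda_j(y)\ge\Lambda_s-6\eta$ for
all $j\le J$ and $y\ge y_0$.
\end{proposition}

\subsection{Identifiability and consistency of the graph estimator}

\begin{theorem}\label{thm:id}
Consider a network in $\mathcal C$ and distinct $s,t\in O$. As $y\to\infty$, the
following hold uniformly over $\mathcal C$.
\begin{enumerate}
\item[(a)] If $t$ is not a parent of $s$, then $D_j(y)\to0$ for each fixed $j$.
\item[(b)] If $t\to s$, then $\liminf D_j(y)\ge c/B$ for the level $j$ of
Assumption~\ref{as:lim}.
\item[(c)] If $\lambda_s^\infty\le\Lambda_s-c$ on $\{x_t=0\}$ (activation), then
$\Phi_0/\Phi\to0$. If this holds on $\{x_t\ge1\}$ (repression), then
$\Phi_0/\Phi\to1$.
\end{enumerate}
In particular, $G$ is determined by the bivariate marginals of $X_O$, with no
knowledge of the rates, the hidden genes or the constants defining $\mathcal C$.
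\end{theorem}

\begin{proof}
Since $\eta$ is arbitrary, Proposition~\ref{pr:growth} gives
$\gamma_s\log\Phi_j(y)=(\Lambda_s+o(1))y$ uniformly. This holds for any fixed $j$,
because $J$ may be enlarged. The function $v\mapsto\log\Phi_j(e^v-1)$ is convex, so
its derivative lies between its difference quotients over $[v-\delta,v]$ and
$[v,v+\delta]$. Letting $v\to\infty$ and then $\delta\to0$ gives
$\gamma_s(\log\Phi_j)'\to\Lambda_s$. The same holds for $\Phi$.

Part (a) now follows from \eqref{eq:bal} and Proposition~\ref{pr:non}. For (b), note
that $|\lambda_s-\lambda_s^\infty|\le2\omega(R)\le\eta$ when $x_s\ge R$.
Proposition~\ref{pr:growth} then gives
\begin{equation}\label{eq:par}
\bar\lambda_j(y)\le\Lambda_s-c+2\eta\qquad(y\ge y_0),
\end{equation}
and \eqref{eq:bal} applies again.

For (c), use the law with density $(1+y)^{X_s}/\Phi(y)$. By \eqref{eq:H}, the mean of
$\lambda_s$ under it is $\gamma_s(\log\Phi)'\to\Lambda_s$, while $X_s\to\infty$ in
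probability. So the mean of the non-negative variable $\Lambda_s-\lambda_s^\infty$
tends to zero, and Markov's inequality concludes.
\end{proof}

\begin{remark}
The bounds in Theorem~\ref{thm:id} are uniform, and are linear in the law of $X$ once
denominators are cleared. They therefore hold for any mixture of networks in
$\mathcal C$ that share $G$ and the level $j$ of each edge. Each cell may thus have
its own rates and its own hidden genes.
\end{remark}

\begin{theorem}\label{thm:cons}
There is $Y\ge2$, depending only on $(B,d,\omega,J,c)$, such that TILT with
$m=\lceil8B^2Y\rceil$ and $\kappa=c/(2B)$ satisfies $\PP(\hat G=G)\ge1-\alpha$ for
every network in $\mathcal C$ and every $\alpha\in(0,1)$, provided
\[
n\ge\exp(C\,Y\log Y)\,\log(p/\alpha),\qquad C=C(B,J).
\]
For regressors capped at $R_0$, it suffices that
$n\ge\exp\{C'c^{-1}\log^2(2/c)\}\log(p/\alpha)$, with $C'=C'(B,d,R_0,J)$.
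\end{theorem}

\begin{proof}
Take $\eta=c/(52B^2)$ and $Y=y_0$, and put $\bar D_j=Y^{-1}\int_Y^{2Y}D_j$. By
Proposition~\ref{pr:growth}, the average of $\gamma_s(\log\Phi_j)'$ over $[Y,2Y]$ is
within $6\eta$ of $\Lambda_s$. Also $0\le(j\gamma_t+\beta_j)/y\le\eta$ on this
interval. Now average \eqref{eq:bal}. If $t$ is not a parent of $s$,
Proposition~\ref{pr:non} gives $\bar D_j\le13B\eta=c/(4B)$ for all $j\le J$. If
$t\to s$, \eqref{eq:par} gives $\bar D_j\ge(c-8\eta)/B\ge0.96\,c/B$ for some
$j\le J$. So $\hat G=G$ as soon as $0.9\le\hat\Phi_j/\Phi_j\le1.1$ on $[Y,2Y]$, for
all pairs and all $j\le J+1$.

By \eqref{eq:cell}, each event $\{X_s=k,X_t=j\}$ with $k\le m$ and $j\le J+1$ has
probability at least $\exp(-C_1Y\log Y)$, where $C_1=C_1(B,J)$. There are at most
$p^2(m+1)(J+2)$ such events. By Chernoff's bound, with probability at least
$1-\alpha$ all their frequencies have relative error at most $1/20$. The part of
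$\Phi_j$ lost by truncation is, for $y\le2Y$, at most
\[
2^{-m}\,\E(2+2y)^{X_s}\le2^{-m}e^{B^2(1+4Y)}\le e^{-B^2Y/2}.
\]
For $C_0$ large this is below $\PP(X_t=j)/20\le\Phi_j(y)/20$, again by
\eqref{eq:cell}. This proves the first claim. For capped regressors,
Lemma~\ref{lem:gap} gives $Y=O(c^{-1}\log(2/c))$.
\end{proof}

Neither the number of hidden genes nor the out-degrees enter these bounds.

\section{On the sample size required}\label{sec:low}

TILT relies on rare cells in which $X_s$ is large. In the worst case every method
must do so, because a hidden gene can cancel a weak regulation until $X_s$ is of
order $1/c$.

\begin{theorem}\label{thm:low}
There are absolute constants $c_0,C>0$ with the following property. Let $d\ge2$,
$c\le c_0$ and
\[
n\le\exp\{C^{-1}c^{-1}\log(1/c)\}\,\log p .
\]
Then, for every estimator $\hat G$, some network in $\mathcal C$ with $p$ observed
genes and regressors capped at $1$ has $\PP(\hat G=G)\le\exp(-\sqrt p/6)$.
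\end{theorem}

\begin{proof}
We build two modules on genes $s,t,h$, with $h$ hidden and unit decay rates. In this
proof $C$ denotes absolute constants. Let $P$ be the law of three independent
Poisson variables of mean one. The \emph{null} module has all rates equal to one, and
stationary law $P$.

\emph{The alternative module.} Let $\psi(i)=\one\{i=0\}-e^{-1}$, which has mean zero
and variance $\sigma^2=e^{-1}(1-e^{-1})$ under the Poisson law of mean one. For a
small absolute constant $b$, put $a=\{b\sigma^2(1-c)\}^{-1}$ and
\[
\lambda_t=1,\qquad \lambda_s=(1-c\one\{x_t=0\})(1+ac\,\psi(x_h)),\qquad
k(x)=1+b\one\{x_t=0\}\psi(x_h).
\]
For small $c$ these rates satisfy the assumptions, with an edge $t\to s$ and $j=0$.
Under the law $\pi^*=kP$, the pair $(X_s,X_t)$ is distributed as in the null module.
By the choice of $a$, $\E_{\pi^*}[\lambda_s\mid X_s,X_t]=1$.

We choose $\lambda_h$ so that $\pi^*$ is almost stationary. With $\lambda_h=1$, the
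net probability flux into $x$ under $\pi^*$ is
\[
\varrho(x)=P(x)\big\{k(x)(\lambda_s(x)-1)(x_s-1)+\LL_0k(x)\big\},
\]
where $\LL_0$ is the generator of the null module, which is reversible for $P$. Both
terms sum to zero over $x_h$, and $|\varrho|\le C\{b+ac(1+x_s)\}P$. Define
\[
\Delta(x)=\frac1{\pi^*(x)}\sum_{i\le x_h}\varrho(x_s,x_t,i)
=-\frac1{\pi^*(x)}\sum_{i>x_h}\varrho(x_s,x_t,i).
\]
The second form gives $|\Delta|\le C\{b+ac(1+x_s)\}$. After fixing $b$, we thus have
$|\Delta|\le1/2$ for $x_s\le L:=\lfloor1/(Cc)\rfloor$. Set
$\lambda_h=1+\Delta\one\{x_s\le L\}$. The added births cancel $\varrho$ on
$\{x_s\le L\}$, so the net flux becomes $\varrho\one\{x_s>L\}$.

\emph{Distance between the modules.} We use the generator method \citep{barbour}. Let
$\pi$ and $(S_\tau)$ be the stationary law and the semigroup of the alternative
module. For $0\le f\le1$,
\[
\E_\pi f-\E_{\pi^*}f=\int_0^\infty\sum_{x:\,x_s>L}\varrho(x)
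\{S_\tau f(x)-S_\tau f(0)\}\,d\tau .
\]
Run copies from $x$ and from $0$ with the same proposals, taking $B=2$. They coincide
from the first time at which the dominating process started at $x$ is empty, and this
time has mean at most $C(1+|x|)$. Hence the total variation distance between the
observed laws of the two modules is at most
\[
\delta:=C\sum_{i>L}\frac{(1+i)^2}{i!}\le\tfrac14\exp\{-C^{-1}c^{-1}\log(1/c)\}.
\]

\emph{Many modules.} Take $\lfloor p/2\rfloor$ disjoint modules, each null or
alternative by an independent fair coin, and one isolated gene if $p$ is odd. The
Bayes error for one module is at least $(1-\delta)^n/2$. For
$n\le(\log p)/(4\delta)$ this is at least $1/(2\sqrt p)$. By independence, all
modules are classified correctly with probability at most
$(1-1/(2\sqrt p))^{\lfloor p/2\rfloor}\le\exp(-\sqrt p/6)$.
\end{proof}

For capped regressors with $B,R_0,J$ and $d\ge2$ fixed, and $p$ large, the minimax
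sample size is therefore $\exp(c^{-1+o(1)})\log p$ as $c\to0$.

\section{On the recovery of the rates}\label{sec:rates}

We now suppose that all genes are observed, and ask whether a snapshot determines the
whole dynamics. Assumptions~\ref{as:sat} and~\ref{as:lim} are not imposed here. Say
that $t$ \emph{inhibits} $s$ if $\lambda_s(x+e_t)<\lambda_s(x)$ for some $x$. Write
$X_{-s}$ for the counts other than $X_s$, and put
$\Phi(y;z)=\E[(1+y)^{X_s}\one\{X_{-s}=z\}]$. The following lemma is proved in the
Appendix.

\begin{lemma}\label{lem:ins}
Assume \eqref{eq:B}. If $s$ has no autoregulation and $t\ne s$ does not inhibit $s$,
then $y\,\Phi(y;z+e_t)/\Phi(y;z)\to\infty$ as $y\to\infty$, for every $z$.
\end{lemma}

\begin{theorem}\label{thm:rates}
Let two networks on $V$, with transcription rates $\lambda$ and $\lambda'$, satisfy
\eqref{eq:B} and have no autoregulation. Suppose that they have the same decay rates
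and the same stationary law. Then $\lambda=\lambda'$ in each of the following cases.
\begin{enumerate}
\item[(a)] The first network has no directed cycle consisting only of inhibitions.
\item[(b)] Both networks are multiplicative and, in the first, the undirected graph of
mutually inhibiting pairs is a forest.
\end{enumerate}
\end{theorem}

In case (a) the rates are otherwise arbitrary functions. Case (b) covers the
classical inhibitory circuits, the toggle switch and the repressilator.

\begin{proof}
Let $\Delta_u=\lambda_u-\lambda'_u$. Subtracting the two versions of \eqref{eq:H}
with $H=\{x_{-s}=z\}$ gives
\begin{equation}\label{eq:diff}
\Delta_s(z)=-\sum_{t:\,z_t\ge1}\bar\Delta_t(y)\,
\frac{\Phi(y;z-e_t)}{y\,\Phi(y;z)}+O(1/y).
\end{equation}
Here $\bar\Delta_t(y)$ is the mean of $\Delta_t$ under the weight
$(1+y)^{X_s}\one\{X_{-s}=z-e_t\}$. By Lemma~\ref{lem:ins}, the term of $t$ tends to
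zero unless $t$ inhibits $s$ in the first network. So $\Delta_s\equiv0$ whenever
$\Delta_t\equiv0$ for all inhibitors $t$ of $s$. In case (a), induction along the
inhibitions completes the proof.

In case (b), taking $z=0$ gives $\mu_s=\mu_s'$. Now take $z=je_t$ with $j\ge1$, so
that the sum has one term. All states have positive probability, so $X_s\to\infty$
under the weight, and
\[
\bar\Delta_t(y)\to\zeta_{ts}:=\mu_t\{h_{ts}(\infty)-h'_{ts}(\infty)\}.
\]
The ratio in \eqref{eq:diff} has a finite lower limit. Indeed, \eqref{eq:H} bounds it
by $B\gamma_s(\log\Phi(y;z))'+O(1/y)$, and $\log\Phi(y;z)\le B^2y$. It follows that,
if $h_{st}(j)\ne h'_{st}(j)$, then $t$ inhibits $s$, and $\zeta_{ts}$ is non-zero with
sign opposite to that of $h_{st}(j)-h'_{st}(j)$.

Thus $h_{st}-h'_{st}$ never changes sign, and $h_{st}\ne h'_{st}$ implies
$h_{ts}\ne h'_{ts}$. The pairs on which the factors differ are therefore mutually
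inhibiting, and form a forest. If this forest has an edge, it has a leaf $s$. Exactly
one factor of $\lambda_s$ then differs, so $\Delta_s$ has constant sign and is not
identically zero. This contradicts $\E\lambda_s=\gamma_s\E X_s=\E\lambda'_s$.
\end{proof}

\section{Conclusions}\label{sec:end}

Read as birth--death mechanisms, Poisson conditional models can be learned without
being compatible with a joint distribution. For bounded, saturating rates and
rate-limiting regulators, the law of two genes reveals whether one acts directly on
the other, whatever feedback and hidden genes surround them. The sample size is
logarithmic in the number of genes, but weak regulations are exponentially costly for
every method.

These are theoretical results. The constants are large, and we make no claim about
performance at current sample sizes. The model assumes stationarity, exact counts and
molecules produced one at a time. Log-linear rates with uncapped regressors violate
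\eqref{eq:B} and are not covered. A factor $\log(1/c)$ separates the exponents in
Theorems~\ref{thm:cons} and~\ref{thm:low}, and we have not determined whether the
conditions on inhibitions in Theorem~\ref{thm:rates} are necessary.

\appendix
\section{Proofs}

In the proofs of the two propositions, $C$ denotes constants that depend only on
$(B,d,R,J)$. Let $\tilde\lambda(x)$ be the value of $\lambda_s$ at $x\wedge R$ with
the coordinate $s$ set to $R$. It is a function of $x_A\wedge R$. It is within
$\omega(R)$ of $\lambda_s^\infty$ everywhere, and within $\omega(R)$ of $\lambda_s$
on $\{x_s\ge R\}$.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The range of $\lambda_s^\infty$ is compact and countable. It therefore misses a closed
interval $I\subset(\Lambda_s-\eta,\Lambda_s)$ of some length $3g>0$, and the same
interval works for all functions uniformly close to $\lambda_s^\infty$. The functions
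$f:(\N\cup\{\infty\})^d\to[B^{-1},B]$ with $|f(x)-f(x\wedge R')|\le2\omega(R')$ for
all $x,R'$ form a compact set in the uniform norm, and each has compact countable
range. So $g$ can be chosen to depend only on $(\eta,B,d,\omega)$. For capped
regressors the range has at most $(R_0+1)^d$ points, one of which is $\Lambda_s$, and
the stated $g$ follows by the pigeonhole principle.

Choose $R$ with $2\omega(R)\le g$. Let $H_0$ be the set where $\tilde\lambda$ exceeds
the midpoint of $I$, and let $\ell=\max I-g$. The set $H_0$ is non-empty because
$\Lambda_s>\max I$. Since $\lambda_s^\infty$ avoids $I$, it exceeds $\max I$ on $H_0$
and is below $\min I$ on $H_0^c$. Finally, $|\lambda_s-\lambda_s^\infty|\le g$ when
$x_s\ge R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:growth}]
Choose $z\in\{0,\dots,R\}^{A\cup\{t\}}$ such that $H=\{x_{A\cup\{t\}}=z\}$ is
contained in $H_0$. Put $F(y)=\E[(1+y)^{X_s}\one_H]$. We have $F(1)\ge1/C$ by
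\eqref{eq:cell}, and $\LL\one_H\ge-C\one_H$. Using only $\lambda_s\ge1/B$ in
\eqref{eq:H} gives $F(y)\ge C^{-1}y^{-C}e^{y/B^2}$ for $y\ge1$. Hence
$By(1+y)^R\le CF(y)$, which bounds the contribution of $\{X_s<R\}$ to \eqref{eq:H}.
We may therefore improve the inequality to $\gamma_syF'\ge(\ell y-C)F$. Since
$\Phi_{z_t}\ge F$, the bound
\begin{equation}\label{eq:lowg}
\gamma_s\log\Phi_j(y)\ge(\Lambda_s-\eta)y-C\log(2y)
\end{equation}
holds for $j=z_t$ and $y\ge1$.

For $j\le R+J$, Equation~\eqref{eq:bal} gives
$By\Phi_j'+C\Phi_j\ge\Phi_{j\pm1}/B$. All these functions are non-decreasing, so
integrating over $[y-1,y]$ yields $\Phi_j(y)\ge\Phi_{j\pm1}(y-1)/(Cy)$. At most $R+J$
such steps extend \eqref{eq:lowg} to every $j\le J$, for $y\ge R+J+1$.

In the other direction, $\lambda_s\le\Lambda_s+\eta$ on $\{x_s\ge R\}$ and
$F\le\Phi$. So \eqref{eq:H}, applied to the whole state space, gives
$\gamma_sy\Phi'\le\{(\Lambda_s+\eta)y+C\}\Phi$. As $\Phi(1)\le e^{B^2}$,
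\[
\gamma_s\log\Phi_j(y)\le\gamma_s\log\Phi(y)\le(\Lambda_s+\eta)y+C\log(2y).
\]
For $y\ge y_0$ we have $C\log(2y)\le\eta y$. Finally, \eqref{eq:lowg} and
$\Lambda_s-\eta\ge1/(2B)$ give
$\PP_{y,j}(X_s<R)\le(1+y)^R/\Phi_j(y)\le C/y\le\eta/B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:non}]
We prove the bound at a fixed point $Y\ge y_0$.

\emph{Step 1: a transport equation.} For $w\in[0,1]$ let
\[
\varphi_j(x)=(1+y)^{x_s}\binom{x_t}{j}(1-w)^{x_t-j},
\]
with $\varphi_j=0$ if $x_t<j$, and $\varphi_{-1}=0$. At $w=1$ this equals
$(1+y)^{x_s}\one\{x_t=j\}$. With
$\mathcal D=\gamma_sy\,\partial_y+\gamma_tw\,\partial_w$, direct calculation gives
\[
\LL\varphi_j=(y\lambda_s-w\lambda_t-j\gamma_t)\varphi_j+\lambda_t\varphi_{j-1}
-\mathcal D\varphi_j .
\]
Let $H$ be determined by $x_A\wedge R$, and put $\Psi_j^H=\E[\varphi_j\one_H]$. Since
$s,t\notin A$, no jump changes both $\varphi_j$ and $\one_H$. Stationarity therefore
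gives
\begin{equation}\label{eq:tr}
\mathcal D\Psi_j^H=\E\big[(y\lambda_s-w\lambda_t-j\gamma_t)\varphi_j\one_H\big]
+\E\big[\lambda_t\varphi_{j-1}\one_H\big]+\E\big[\varphi_j\,\LL\one_H\big].
\end{equation}
The vector $x_A\wedge R$ changes at rate at most $Bd(R+1)$, so
$-C\one_H\le\LL\one_H\le C$.

We follow the curve $w=(y/Y)^{\gamma_t/\gamma_s}$, $1\le y\le Y$. Along it,
$\mathcal D=\gamma_sy\,d/dy$. Write $Q_j=\Psi_j^{H_0}$. Since
$\varphi_j\ge\one\{x_t=j\}$, \eqref{eq:cell} gives $Q_j\ge1/C$. By \eqref{eq:tr},
$\mathcal DQ_j\ge(y/B-C)Q_j$, so $Q_j\ge C^{-1}y^{-C}e^{y/B^2}$. Consequently
\[
By\,\E\big[\varphi_j\one\{X_s<R\}\big]\le By(1+y)^R\,\E\,2^{X_t}\le CQ_j .
\]
Suppose that $\lambda_s\le\ell-\delta$ on $H\cap\{x_s\ge R\}$, with $\delta>0$. Then
$H\subseteq H_0^c$, and \eqref{eq:tr} yields
\begin{align}
\mathcal DQ_j&\ge(\ell y-C)Q_j+B^{-1}Q_{j-1},\label{eq:Q}\\
\mathcal D\Psi_j^H&\le(\ell-\delta)y\,\Psi_j^H+B\Psi_{j-1}^H
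+C\big(Q_j+\Psi_j^{H_0^c}\big).\label{eq:U}
\end{align}

\emph{Step 2: a maximum principle.} Put
\[
r_H=\max_{j\le J}B^{-2j}\,\Psi_j^H/Q_j,\qquad r=r_{H_0^c}.
\]
At a maximizing index $j$ we have $B\Psi_{j-1}^H\le B^{-1}Q_{j-1}\Psi_j^H/Q_j$. So the
terms of index $j-1$ in \eqref{eq:Q} and \eqref{eq:U} make a non-positive contribution
to $\mathcal D(\Psi_j^H/Q_j)$. The function $r_H$ is locally Lipschitz in $y$, and
almost everywhere
\begin{equation}\label{eq:r}
y\,r_H'\le-(\delta y/B-C)\,r_H+C(1+r).
\end{equation}

First take $H=H_0^c$ and $\delta=g$. Since $r(1)\le C$, Gr\"onwall's inequality gives,
for $2\le y\le Y$,
\[
r(y)\le Cy^Ce^{-g(y-1)/B}+C\int_1^y\Big(\frac yv\Big)^Ce^{-g(y-v)/B}\,\frac{dv}v
\le Cy^Ce^{-gy/(2B)}+\frac C{gy},
\]
where the integral was split at $y/2$. For $C_0$ large, it follows that $r\le1$ on
$[Y/2,Y]$.

For general $H$ we then have $r_H\le r\le1$ on $[Y/2,Y]$, and \eqref{eq:r} gives
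$r_H'\le-\delta r_H/B+C/Y$ there. Hence
$r_H(Y)\le e^{-\delta Y/(2B)}+C/(\delta Y)$. The curve ends at $w=1$, so
\begin{equation}\label{eq:tail}
\PP_{Y,j}(H)\le B^{2J}r_H(Y)\le C/(\delta Y).
\end{equation}

\emph{Step 3: integration over $\delta$.} The set
$H_\delta=\{\tilde\lambda\le\ell-\eta-\delta\}$ satisfies the hypothesis of Step 1. By
\eqref{eq:tail},
\[
\E_{Y,j}\big[\ell-\eta-\tilde\lambda\big]\le\int_0^B\PP_{Y,j}(H_\delta)\,d\delta
\le\eta+\frac CY\log\frac B\eta\le2\eta .
\]
Thus $\E_{Y,j}\tilde\lambda\ge\Lambda_s-4\eta$. Replacing $\tilde\lambda$ by
$\lambda_s$ costs at most $\eta+B\,\PP_{Y,j}(X_s<R)$, which is at most $2\eta$ by
Proposition~\ref{pr:growth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ins}]
Fix $T>0$, put $\tau=T/y$, and run the stationary chain on $[0,\tau]$. A
\emph{newborn} consists of a gene $u\ne s$, a birth time in $[0,\tau]$ and a lifetime.
Let $\nu$ be the measure on newborns under which each such gene has unit birth rate
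and its own lifetime law. Its total mass is at most $|V|\tau$.

Given $X(0)$ and the lifetimes of the initial molecules of the genes other than $s$, a
finite set $\xi$ of newborns determines a path $z_\xi$ of $X_{-s}$. When $s$ is driven
by this path, its count at time $\tau$ is the sum of a binomial and an independent
Poisson variable. Its generating function at $1+y$ is
$(1+ye^{-\gamma_s\tau})^{X_s(0)}W(\xi)$, where
\[
W(\xi)=\exp\Big\{y\int_0^\tau e^{-\gamma_s(\tau-v)}\lambda_s(z_\xi(v))\,dv\Big\}
\in[1,e^{BT}].
\]
For $b>0$ define
\[
Z_b(z)=\E\Big[(1+ye^{-\gamma_s\tau})^{X_s(0)}\sum_{k\ge0}\frac{b^k}{k!}
\int W(\xi)\one\{z_\xi(\tau)=z\}\,\nu^{k}(d\xi)\Big].
\]
The proposals for $s$ are independent of those for the other genes. The accepted
proposals of the other genes form a subset of all their proposals, and summing over
subsets gives $\Phi(y;z)\le Z_B(z)$. If all those proposals have marks at most
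$B^{-2}$, all are accepted. Restricting to this event gives
$\Phi(y;z)\ge e^{-B|V|\tau}Z_{1/B}(z)$.

Let $Z(z)$ be the part of $Z_1(z)$ in which every newborn is alive at time $\tau$.
There are then at most $|z|$ newborns. Deleting the dead newborns from $\xi$ leaves
$z_\xi(\tau)$ unchanged, and changes $W$ by a factor of at most $e^{BT}$. Therefore
\[
e^{-B|V|\tau}B^{-|z|}Z(z)\le\Phi(y;z)\le
B^{|z|}Z(z)\big\{1+e^{BT}(e^{B|V|\tau}-1)\big\}.
\]
Adding a surviving newborn of gene $t$ does not decrease $W$, because $t$ does not
inhibit $s$. Such newborns have $\nu$-mass at least $\tau e^{-B\tau}$, and each
enlarged set arises in at most $z_t+1$ ways. So
$(z_t+1)Z(z+e_t)\ge\tau e^{-B\tau}Z(z)$. Letting $y\to\infty$ with $T$ fixed,
\[
\liminf_{y\to\infty}\frac{y\,\Phi(y;z+e_t)}{\Phi(y;z)}
\ge\frac{T}{(z_t+1)B^{2|z|+1}} .
\]
Since $T$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
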